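\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\hf}{\widehat f}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\amax}{\alpha_{\max}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{SPIRAL Unplugged: Sharp Rates without a Lipschitz Constant,
and a Memory Threshold for the Step Safeguard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SPIRAL algorithm of Harmany, Marcia and Willett minimizes a penalized
Poisson likelihood by spectral proximal gradient steps and a nonmonotone line
search with memory $M$. Its known convergence rate deteriorates with two small
parameters: an offset $\beta$ inside the logarithm and a step safeguard
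$\amin$. We determine which of these dependences is real. The offset is
unnecessary. The rate is governed by the curvature $L$ at the solution, the
diameter $R$ of the initial sublevel set and the initial gap $\Delta$. For the
safeguard there is a sharp threshold. Regardless of $\amin$, accuracy
$\varepsilon$ is reached in $O(LR^2(\Delta+1/\varepsilon))$ iterations if $M=0$,
an order we show to be exact, and in $O(LR^2(\Delta^2+1/\varepsilon))$
iterations if $M=1$. For every $M\ge2$, the worst case grows like $1/\amin$.
The upper bounds hold for all self-concordant data terms and convex penalties.
\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{mission} tomographs, telescopes and low-light cameras record
photon counts. The usual model for such data is
$y\sim\mathrm{Poisson}(Af^\star)$, with an unknown image $f^\star\in\RR^n_+$
and a known matrix $A\in\RR_+^{m\times n}$. A widely used method for estimating
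$f^\star$ is SPIRAL, due to Harmany, Marcia and Willett \cite{spiral}. Their
Theorem~1 states that accumulation points of the iterates are minimizers and
that the objective error is at most $c/k$. It also gives an $R$-linear rate if
the data term is strongly convex, which is impossible when $m<n$. Two numerical
devices enter the constant $c$:
\begin{itemize}
\item an offset $\beta>0$ in the logarithm, which makes the gradient Lipschitz
with a constant of order $\beta^{-2}$, and
\item a safeguard $\amin>0$, which bounds the step size by $1/\amin$.
\end{itemize}
The experiments in \cite{spiral} use $\beta=10^{-10}$ and $\amin=10^{-30}$. It
therefore matters whether these parameters affect the algorithm or only its
analysis. This paper answers that question.

\subsection{Problem formulation}

Let $a_i^T$ be the rows of $A$, let $y\in\mathbb Z_+^m$, and let $\beta\ge0$.
The negative log-likelihood is
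\begin{equation}
F(f)=\ones^TAf-\sum_{i:\,y_i>0}y_i\log(a_i^Tf+\beta),
\label{eq:poisson}
\end{equation}
with value $+\infty$ where a logarithm is undefined. We study the problem
\begin{equation}
\underset{f\in\RR^n}{\text{minimize}}\quad\Phi(f)=F(f)+\rho(f).
\label{eq:problem}
\end{equation}
In imaging $\rho=\tau\pen+\iota_+$, where $\tau\ge0$, $\iota_+$ is the
indicator function of $\RR^n_+$, and $\pen$ is a convex penalty such as a
wavelet $\ell_1$ norm or total variation. More general $F$ and $\rho$ are
admitted in Section~\ref{sec:details}. Norms without a subscript are Euclidean
or spectral.

\subsection{Related work}

SPIRAL adapts SpaRSA \cite{sparsa}, which combines Barzilai--Borwein (BB) steps
\cite{bb} with the line search of Grippo, Lampariello and Lucidi \cite{gll}.
Its rates are taken from Hager, Phan and Zhang \cite{hpz}. In their proof the
coefficient of $1/k$ is at least $\lambda^2R^2/\amin$, where $R$ is the
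diameter of the initial sublevel set and $\lambda$ is a Lipschitz constant of
$\nabla F$ on a neighborhood of that set. This $\lambda$ can be exponential in
the initial gap. For $F(f)=f-\log f$ the curvature at the minimizer is $1$,
whereas the point $\exp(-\Delta)$ has gap below $\Delta$ and curvature
$\exp(2\Delta)$.

Later work removed global Lipschitz continuity from the qualitative theory
\cite{km}. For max-type line searches, convergence of the whole sequence and
asymptotic rates are known under the Kurdyka--{\L}ojasiewicz property
\cite{qtpq,grippo27}. For a monotone line search, Bello-Cruz, Li and Nghia
\cite{bln} obtain $o(1/k)$ and linear rates that cover Poisson problems. These
results describe a fixed problem as $k\to\infty$. They do not give an iteration
bound in terms of the curvature at the solution and the initial gap.

Tran-Dinh, Kyrillidis and Cevher \cite{tkc} proposed treating
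\eqref{eq:problem} through self-concordance, and we adopt that viewpoint. Their
global bound for proximal gradient steps is ergodic and involves the step sizes
that the run happens to produce. Rates whose leading constant is evaluated at a
minimizer are known under generalized smoothness, for unconstrained gradient
descent \cite{tyurin} and for an adaptive proximal method with
$(L_0,L_1)$-smooth data \cite{trap}. The latter class excludes $-\log$. Bregman
methods \cite{bbt} avoid Lipschitz constants, but give up the Euclidean
denoising subproblem on which SPIRAL is built.

On the side of lower bounds, the BB method has slow balanced orbits on
quadratics \cite{lisun,yy}, and projected BB steps without a line search can
cycle \cite{df}. Our examples are motivated by these two phenomena.

\subsection{Contributions}

We analyze SPIRAL without changing it. Theorem~\ref{thm:main} bounds the number
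of iterations polynomially in the curvature at the solution, the diameter and
the initial gap, for every $\beta\ge0$. Its hypotheses include those of
\cite[Theorem~1]{spiral}. Even for Lipschitz gradients it improves on
\cite{hpz} as $\varepsilon\to0$, since $1/\amin$ multiplies
$\log(1/\varepsilon)$ instead of $1/\varepsilon$. For memory $M\le1$ we use
SPIRAL's particular step rule to remove $1/\amin$ altogether. Two constructions
complement these bounds. Theorem~\ref{thm:zigzag} shows that the order
$LR^2(\Delta+1/\varepsilon)$ cannot be lowered, and Theorem~\ref{thm:memory}
shows that $1/\amin$ cannot be removed for any $M\ge2$. To our knowledge, the
bounds and the threshold are new.

\section{Algorithm}

Fix $\eta>1$, $\sigma\in(0,1)$, an integer $M\ge0$ and $0<\amin\le\amax$.
Choose $f^0\in\dom\Phi$ and a direction $\delta^0\ne0$, and write
$\delta^k=f^k-f^{k-1}$ for $k\ge1$. Iteration $k$ of SPIRAL, with $x=f^k$, is as
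follows.
\begin{enumerate}
\item Let the trial value $\alpha$ be the projection onto $[\amin,\amax]$ of
\begin{equation}
(\delta^k)^T\nabla^2F(f^k)\,\delta^k\big/\|\delta^k\|^2.
\label{eq:rayleigh}
\end{equation}
\item Let $\delta$ minimize
$\nabla F(x)^T\delta+\frac\alpha2\|\delta\|^2+\rho(x+\delta)$.
\item Set $\alpha_k=\alpha$ and $f^{k+1}=x+\delta$ if
\begin{equation}
\Phi(x+\delta)\le\max_{[k-M]_+\le i\le k}\Phi(f^i)
-\tfrac{\sigma\alpha}2\|\delta\|^2.
\label{eq:accept}
\end{equation}
Otherwise replace $\alpha$ by $\eta\alpha$ and return to step 2.
\end{enumerate}

For wavelet and total variation penalties, step 2 is itself iterative. Unless
exact solves are specified, we require only that $x+\delta\in\dom\rho$ and
\begin{equation}
\rho(z)\ge\rho(x+\delta)-(\nabla F(x)+\alpha\delta)^T(z-x-\delta)
-\tfrac\alpha4\|\delta\|^2\quad\text{for all }z.
\label{eq:inexact}
\end{equation}
The exact solution satisfies this without the last term. Condition
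\eqref{eq:inexact} bounds the duality gap of the subproblem and is a relative
error criterion of a standard kind (cf.\ \cite{ss}). If it holds with
$\delta=0$, then $x$ is a minimizer, and we continue the sequence as a
constant.

\section{Algorithmic details}
\label{sec:details}

\subsection{Assumptions and constants}

A closed convex $C^3$ function $\phi$ with open domain is
\emph{self-concordant} if $|D^3\phi(x)[h,h,h]|\le2(D^2\phi(x)[h,h])^{3/2}$ for
all $x\in\dom\phi$ and all $h$. Its Hessian may be singular. We assume the
following.
\begin{itemize}
\item (A1) $F=F_0+F_1$, where $F_1$ is self-concordant and $F_0$ is convex with
an $L_0$-Lipschitz gradient on the closure of $\dom\rho$.
\item (A2) $\rho$ is proper, convex and lower semicontinuous.
\item (A3) $\Phi$ is coercive.
\end{itemize}
The hypotheses of \cite{spiral} are covered by the case $F_1=0$.

Let $X$ be the compact set of minimizers, let
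$S=\{f:\Phi(f)\le\Phi(f^0)\}$, and put
\[
e_k=\Phi(f^k)-\min\Phi,\qquad E_k=\max_{[k-M]_+\le i\le k}e_i,\qquad
L_\star=\max_{\hf\in X}\|\nabla^2F_1(\hf)\|.
\]
By \eqref{eq:accept}, $E_k$ is nonincreasing and all iterates lie in $S$. Let
$N(\varepsilon)$ be the least $N$ such that $e_k\le\varepsilon$ for all
$k\ge N$. Our bounds involve any numbers $L,R,\Delta$ with
\begin{equation}
L\ge\max\{\amin,\,L_0+L_\star\},\qquad R\ge\max\{\diam S,\,L^{-1/2}\},\qquad
\Delta\ge\max\{1,e_0\}.
\label{eq:constants}
\end{equation}
Except where \eqref{eq:rayleigh} is named, the trial value may be any number
with
\begin{equation}
\amin\le\alpha\le\max\{L,\ L_0+\|\nabla^2F_1(f^k)\|\}.
\label{eq:trial}
\end{equation}
When $F_0=0$, step 1 satisfies \eqref{eq:trial} however large $\amax$ is. An
arbitrary choice in $[\amin,\amax]$ satisfies it if we take $L\ge\amax$.

For Poisson problems the constants can be bounded from the data, with no
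negative power of $\beta$.

\begin{lemma}
\label{lem:data}
Let $F$ be \eqref{eq:poisson}, where $A$ has no zero column. Let
$\rho=\tau\pen+\iota_+$ with $\pen$ convex, nonnegative and $G$-Lipschitz. Put
$\mathrm{KL}(u)=\sum_i(u_i-y_i+y_i\log(y_i/u_i))$ and
$\Delta_0=\mathrm{KL}(Af^0+\beta\ones)+\tau\pen(f^0)$. Then (A1)--(A3) hold
with $F_0=0$, and
\[
L_\star\le(\|A^T\ones\|+\tau G)^2,\qquad e_0\le\Delta_0,\qquad
\diam S\le\frac{4(\Delta_0+\ones^Ty)}{\min(A^T\ones)}.
\]
\end{lemma}
\begin{IEEEproof}
The function $-y_i\log$ is self-concordant for $y_i\ge1$, and sums and affine
substitutions preserve the property. Up to a constant, $F(f)$ equals
$\mathrm{KL}(Af+\beta\ones)\ge0$, so $e_0\le\Delta_0$. Each summand of
$\mathrm{KL}$ is at least $u_i/2-y_i\log2$. This gives coercivity, and also
$\min(A^T\ones)\|f\|_1\le2(\Delta_0+\ones^Ty)$ on $S$.

For $\hf\in X$ put $u_i=a_i^T\hf+\beta$ and $h=\sum_{y_i>0}y_ia_i/u_i\ge0$. The
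direction $h$ is feasible, so $0\le(A^T\ones-h)^Th+\tau G\|h\|$. Hence
$\|h\|\le\|A^T\ones\|+\tau G$. Since $y_i\le y_i^2$ and $a_i^Ta_j\ge0$, the
trace $\sum_{y_i>0}y_i\|a_i\|^2/u_i^2$ of $\nabla^2F(\hf)$ is at most
$\|h\|^2$.
\end{IEEEproof}

We now collect some standard facts. Write
$B(z,x)=F(z)-F(x)-\nabla F(x)^T(z-x)$, and define $B_0,B_1$ in the same way
from $F_0,F_1$. Each of these is nonnegative and satisfies the corresponding
identity
\begin{equation}
B(z,x)=B(z,x')+B(x',x)+(\nabla F(x')-\nabla F(x))^T(z-x').
\label{eq:identity}
\end{equation}
Moreover $B_0(z,x)\le\frac{L_0}2\|z-x\|^2$ on $\dom\rho$. If
$x+\delta\in\dom\Phi$, then \eqref{eq:inexact} rearranges to
\begin{equation}
\Phi(x+\delta)-\Phi(z)+B(z,x)\le
B(x+\delta,x)+\alpha\delta^T(z-x)-\tfrac34\alpha\|\delta\|^2
\qquad(z\in\dom\Phi).
\label{eq:three}
\end{equation}

Let $\|h\|_x=(h^T\nabla^2F_1(x)h)^{1/2}$, and abbreviate $\nu=\|h\|_x$. The
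following facts are in \cite[Section~4.1.4]{nesterov}; they concern only the
restriction of $F_1$ to a line. If $x+h\in\dom F_1$, then
\begin{equation}
\|h\|_{x+h}\ge\nu/(1+\nu),\qquad B_1(x+h,x)\ge\nu-\log(1+\nu).
\label{eq:sclow}
\end{equation}
If $\nu\le\frac12$, then $x+h\in\dom F_1$ and
\begin{equation}
\|h\|_{x+h}\le\nu/(1-\nu)\le2\nu,\qquad
B_1(x+h,x)\le-\nu-\log(1-\nu)\le\nu^2.
\label{eq:scup}
\end{equation}
The quantity $\nu-\log(1+\nu)$ is at least $\nu/2-1/4$ and at least
$\nu^2/(2+2\nu)$. With $b=B_1(x+h,x)$, \eqref{eq:sclow} therefore gives
\begin{equation}
\nu\le2b+\min\{\tfrac12,\sqrt{2b}\}.
\label{eq:norm}
\end{equation}

\subsection{Progress in one iteration}

The first lemma compares the geometry at two arbitrarily distant points. For
barriers, a related comparison in terms of the Minkowski function is due to
Nesterov and Nemirovskii \cite[Section~2.3]{nn}.

\begin{lemma}
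\label{lem:transfer}
Let $x,z\in\dom F_1$ and $b=B_1(z,x)$. For all $h$ and all $s\in(0,\frac12]$,
\[
|(\nabla F_1(z)-\nabla F_1(x))^Th|\le(b/s+s)\|h\|_z,\qquad
\|h\|_x\le(4b+2)\|h\|_z.
\]
\end{lemma}
\begin{IEEEproof}
By homogeneity it suffices to bound the left sides by $b/s+s$ and $4b+2$ when
$\|h\|_z\le1$. By \eqref{eq:identity} and \eqref{eq:scup},
\[
0\le B_1(z\pm sh,x)\le s^2+b\pm s(\nabla F_1(z)-\nabla F_1(x))^Th,
\]
which proves the first bound. For $s=\frac12$ the two divergences sum to at
most $2b+\frac12$. Hence \eqref{eq:norm} gives
$\|h\|_x\le\|z+\frac h2-x\|_x+\|z-\frac h2-x\|_x\le4b+2$.
\end{IEEEproof}

For the rest of this subsection fix $k$. Write $x=f^k$, $\alpha=\alpha_k$,
$\delta=\delta^{k+1}$ and $d=\|\delta\|$. Choose $\hf\in X$ and $r>0$ with
$\|x-\hf\|\le r$, and set
\[
b=B_1(\hf,x),\qquad w=1+2b,\qquad\Lambda=4Lw^2.
\]
Lemma~\ref{lem:transfer} gives $L_0+\|\nabla^2F_1(x)\|\le\Lambda$. So the trial
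value is at most $\Lambda$, and by \eqref{eq:scup},
\begin{equation}
z\in\dom\rho,\quad\Lambda\|z-x\|^2\le\tfrac14
\quad\Longrightarrow\quad z\in\dom\Phi,\quad B(z,x)\le\Lambda\|z-x\|^2.
\label{eq:descent}
\end{equation}

\begin{lemma}
\label{lem:backtrack}
The line search terminates, and either $\alpha\le4\eta\Lambda$ or
$\alpha d^2\ge1/(8\eta)$.
\end{lemma}
\begin{IEEEproof}
Let $\delta'$, of norm $d'$, be the candidate for a value
$\alpha'\ge4\Lambda$. If $\Lambda d'^2\le\frac14$, then \eqref{eq:descent} and
\eqref{eq:three} with $z=x$ give
$\Phi(x+\delta')\le\Phi(x)-\alpha'd'^2/2$, so the candidate is accepted. Since
$\rho$ has an affine minorant, \eqref{eq:inexact} with $z=x$ gives
$\alpha'd'^2\le c(1+d')$ with $c$ independent of $\alpha'$. Thus $d'\to0$ as
$\alpha'\to\infty$, and the search terminates.

Suppose $\alpha>4\eta\Lambda$. Then $\alpha'=\alpha/\eta$ was tried and
rejected, so $\alpha'd'^2\ge4\Lambda d'^2>1$. Apply \eqref{eq:inexact} to each
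of the last two candidates, with $z$ equal to the other, and add. This yields
$\frac34(\alpha d^2+\alpha'd'^2)\le(\alpha+\alpha')dd'\le2\alpha dd'$. Hence
$\alpha d\ge\frac38\alpha'd'$, and
$\alpha d^2\ge\frac9{64}\alpha'd'^2/\eta>1/(8\eta)$.
\end{IEEEproof}

The number $w$ can be exponentially large on $S$. The next lemma shows that a
large $w$ is always visible in the step.

\begin{lemma}
\label{lem:visible}
If $Ld^2\le\frac1{16}$, then $w\le2+4\alpha dr$.
\end{lemma}
\begin{IEEEproof}
Combining \eqref{eq:inexact} at $z=\hf$ with
$-\nabla F(\hf)\in\partial\rho(\hf)$ gives
\[
(\nabla F(x)-\nabla F(\hf))^T(x+\delta-\hf)\le\alpha dr.
\]
By \eqref{eq:identity}, the contribution of $F_0$ to the left side is
$B_0(x+\delta,\hf)+B_0(\hf,x)-B_0(x+\delta,x)\ge-\frac1{32}$. For $F_1$ we have
$(\nabla F_1(x)-\nabla F_1(\hf))^T(x-\hf)\ge b$ and
$\|\delta\|_{\hf}\le\frac14$. By Lemma~\ref{lem:transfer} with $s=\frac12$, its
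contribution is therefore at least $b-\frac14(2b+\frac12)$. So
$\frac b2-\frac5{32}\le\alpha dr$, and the claim follows.
\end{IEEEproof}

\begin{lemma}
\label{lem:drop}
Let $\chi=\sigma/(2^{13}\eta)$. If $E\ge E_k$, $E>0$ and $T=\min\{1,E\}$, then
\[
e_{k+1}\le E-\chi\min\Big\{\frac{\alpha_kT}{L},\ \frac{T^2}{Lr^2},\ T\Big\}.
\]
\end{lemma}
\begin{IEEEproof}
Put $t=T/2$. If $e_{k+1}<t$, then $e_{k+1}\le E-T/2$ and we are done.
Otherwise we claim that
\begin{equation}
\alpha d^2\ge\min\Big\{\frac{\alpha t}{256L},\ \frac{t^2}{1024\eta Lr^2},\
\frac1{8\eta}\Big\},
\label{eq:claim}
\end{equation}
which gives the lemma because $e_{k+1}\le E-\frac\sigma2\alpha d^2$.

Suppose \eqref{eq:claim} fails. Then $Ld^2<t/256$, and
Lemma~\ref{lem:backtrack} gives $\alpha\le16\eta Lw^2$. Therefore
$(\alpha dr)^2=\alpha\cdot\alpha d^2r^2\le w^2t^2/64$.
Lemma~\ref{lem:visible} now gives $w\le2+w/2$, that is, $w\le4$. Hence
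$\alpha dr\le t/2$ and $\Lambda d^2\le t/4$. By \eqref{eq:descent} and
\eqref{eq:three} with $z=\hf$, we get $e_{k+1}\le t/4+t/2<t$, a contradiction.
\end{IEEEproof}

\subsection{Nonmonotonicity and the step rule}
\label{sec:rule}

The safeguard matters in Lemma~\ref{lem:drop} only when $\alpha_k$ is very
small. Under \eqref{eq:rayleigh} this requires $F$ to be almost affine along
the previous step, which restricts how often it can happen. In this subsection
$F_0=0$, the trial values are those of step 1, and $\amax\ge R^{-2}$.

\begin{lemma}
\label{lem:crude}
If $\Phi(x),\Phi(z)\le\min\Phi+E$, then $B(z,x)\le400E\exp(2E)$.
\end{lemma}
\begin{IEEEproof}
Let $\phi(t)=F(x+t(z-x))$ and $\nu^2=\phi''(0)$, $\nu\ge0$. By convexity of
$\rho$,
\[
J:=\int_0^1\min\{t,1-t\}\,\phi''(t)\,dt=\phi(0)+\phi(1)-2\phi(\tfrac12)\le2E.
\]
By \eqref{eq:sclow}, $\phi''(t)\ge\nu^2/(1+\nu t)^2$. Integrating over
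$[0,\frac12]$ gives $J\ge\log(1+\nu/2)-1$. Hence $\nu t_0\le\frac12$ for
$t_0=\frac14\exp(-1-2E)$. On $[0,t_0]$, \eqref{eq:sclow} and \eqref{eq:scup}
give $\frac49\nu^2\le\phi''\le4\nu^2$, so
$\int_0^{t_0}\phi''\le(18/t_0)\int_0^{t_0}t\phi''$. On $[t_0,1]$ we have
$1-t\le\min\{t,1-t\}/t_0$. Thus
$B(z,x)=\int_0^1(1-t)\phi''\le18J/t_0\le400E\exp(2E)$.
\end{IEEEproof}

Fix $k$ with $E=E_k>0$, and put
\begin{equation}
T=\min\{1,E\},\qquad\theta=\tfrac1{60},\qquad
\psi(E)=\frac{\chi\theta^2T^2}{LR^2}\le\theta T.
\label{eq:psi}
\end{equation}
Call an index $i>k$ \emph{high} if $e_i>E-\psi(E)$, and write
$b_i=B(f^i,f^{i-1})$.

\begin{lemma}
\label{lem:high}
(i) Two consecutive indices cannot both be high.
(ii) If the subproblems are solved exactly and $i$ and $i+2$ are high, then
$b_i\ge T$ and $b_{i+2}\le b_i/2$.
\end{lemma}
\begin{IEEEproof}
If $i$ is high, then $e_i\ge T/2$. Moreover Lemma~\ref{lem:drop} with $r=R$,
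together with $LR^2\ge1$, shows that
\begin{equation}
\alpha_{i-1}<\theta^2T/R^2.
\label{eq:small}
\end{equation}
Next, suppose $j\ge1$ and $\alpha_j<\theta^2T/R^2$. This number is below
$\amax$, so it also bounds the quotient \eqref{eq:rayleigh} at iteration $j$.
Thus $\|\delta^j\|_{f^j}\le\theta\sqrt T\|\delta^j\|/R\le\theta\sqrt T$, and
\eqref{eq:scup} gives
\begin{equation}
\|\delta^j\|_{f^{j-1}}\le2\theta\sqrt T\,\|\delta^j\|/R,\qquad
B(f^{j-1},f^j)\le\theta^2T,\qquad B(f^j,f^{j-1})\le4\theta^2T.
\label{eq:flat}
\end{equation}

(i) If $i$ and $i+1$ are high, then \eqref{eq:flat} holds for $j=i$. By
\eqref{eq:three} and \eqref{eq:small},
$e_i\le b_i+\alpha_{i-1}R^2\le5\theta^2T<T/2$, a contradiction.

(ii) Now \eqref{eq:flat} holds for $j=i+1$. Write $\delta=\delta^{i+1}$ and
$d=\|\delta\|$. Optimality in the subproblem that produced $f^i$ gives
\[
p:=\nabla F(f^i)-\nabla F(f^{i-1})-\alpha_{i-1}\delta^i\in\partial\Phi(f^i).
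\]
Lemma~\ref{lem:transfer} with $s=\sqrt T/2$, together with \eqref{eq:small} and
\eqref{eq:flat}, yields
\[
|p^T\delta|\le\big((4b_i+T)\theta+\theta^2T\big)d/R\le\gamma d/R,
\qquad\gamma:=4\theta(b_i+T).
\]
This has two consequences. First, $\Phi(f^i)\le\Phi(f^{i+1})+\gamma$. Second,
monotonicity of $\partial\rho$ between $f^i$ and $f^{i+1}$ gives
$\alpha_id^2\le-p^T\delta$, so $\alpha_idR\le\gamma$. Inserting both in
\eqref{eq:three} gives
\begin{equation}
\Phi(f^i)-\Phi(z)+B(z,f^i)\le2\gamma+4\theta^2T\le9\theta(b_i+T)
\qquad(z\in S).
\label{eq:key}
\end{equation}
For $z\in X$ the left side is at least $T/2$, and hence $b_i\ge T$.

Now take $z=f^{i+2}$. Then $\Phi(z)-\Phi(f^i)\le\psi(E)\le\theta b_i$, so
\eqref{eq:key} gives $B(z,f^i)\le19\theta b_i\le b_i$. By \eqref{eq:norm} and
$T\le\min\{1,b_i\}$, it follows that $\sqrt T\|z-f^i\|_{f^i}\le4b_i$. Finally
we use \eqref{eq:identity}, \eqref{eq:flat} and Lemma~\ref{lem:transfer} with
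$s=\theta\sqrt T$:
\begin{align*}
b_{i+2}&=B(z,f^i)+B(f^i,f^{i+1})
+(\nabla F(f^i)-\nabla F(f^{i+1}))^T(z-f^i)\\
&\le19\theta b_i+\theta^2T+2\theta\sqrt T\,\|z-f^i\|_{f^i}\le28\theta b_i.
\end{align*}
Since $28\theta<\frac12$, this proves (ii).
\end{IEEEproof}

\subsection{Convergence proof}

The lemmas combine to give the main result.

\begin{theorem}
\label{thm:main}
Assume (A1)--(A3), \eqref{eq:inexact}, \eqref{eq:constants} and
\eqref{eq:trial}. There is an absolute constant $C$ such that the following
hold for all $\varepsilon\in(0,1]$.
\begin{itemize}
\item[(a)] For every $M$, all accumulation points of SPIRAL are minimizers, and
\[
N(\varepsilon)\le\frac{C\eta(M+1)}\sigma
\Big[LR^2\Big(\Delta+\frac1\varepsilon\Big)
+\frac L{\amin}\Big(\Delta+\log\frac1\varepsilon\Big)\Big].
\]
\item[(b)] Let $F_0=0$, let the trial values be those of step 1, and let
$\amax\ge R^{-2}$. Then, however small $\amin$ is,
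\[
N(\varepsilon)\le\frac{C\eta}\sigma LR^2\cdot
\begin{cases}
\Delta+1/\varepsilon&\text{if }M=0,\\
\Delta^2+1/\varepsilon&\text{if $M=1$ and the subproblems are solved exactly.}
\end{cases}
\]
\item[(c)] Suppose that, for some $\mu>0$,
$\Phi(f)-\min\Phi\ge\frac\mu2\dist(f,X)^2$ whenever the left side is at most
$1$. Then for all $k\ge N(1)+M$,
\[
E_{k+M+1}\le\Big(1-\frac{\sigma\min\{\amin,\mu/2\}}{2^{13}\eta L}\Big)E_k,
\]
and $f^k$ converges $R$-linearly to a minimizer. Such a $\mu$ exists if $F$ is
strongly convex, and also if $F_0=0$ and $\rho$ is polyhedral.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
We use a counting principle. Let $H$ be positive and nonincreasing, and let a
nonincreasing sequence satisfy $v_{j+1}\le v_j-1/H(v_j)$ whenever $v_j>0$.
Between two successive positive terms the integral of $H$ is at least $1$. So
at most $1+\int_a^{a'}H$ terms lie in an interval $(a,a']$ with $a>0$. Below,
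$T(v)=\min\{1,v\}$.

(a) Apply Lemma~\ref{lem:drop} with $E=E_k$ and $r=R$ to iterations
$k,\dots,k+M$; this blocking follows \cite{hpz}. Since $\amin\le L$, the
principle applies to $v_j=E_{j(M+1)}$ with
\[
H(v)=\frac1\chi\Big(\frac L{\amin T(v)}+\frac{LR^2}{T(v)^2}\Big).
\]
Integrating over $(\varepsilon,\Delta]$ gives the bound. Thus $e_k\to0$, and
accumulation points are minimizers by lower semicontinuity.

(b) Let $E=E_k>0$. If $M=0$, one of $k+1$ and $k+2$ is not high by
Lemma~\ref{lem:high}(i). Hence $E_{k+2}\le E-\psi(E)$.

Let $M=1$, and suppose $E_{k+J}>E-\psi(E)$. Of any two consecutive indices in
$[k+1,k+J]$ at least one is then high, and by Lemma~\ref{lem:high}(i) exactly
one is. So this range contains $\ell\ge(J-1)/2$ high indices, spaced two apart.
At the first of them, Lemma~\ref{lem:crude} gives $b_i\le400T\exp(3E)$. If
$\ell\ge2$, Lemma~\ref{lem:high}(ii) shows that at the next-to-last one
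$T\le b_i\le2^{2-\ell}\cdot400T\exp(3E)$. Hence $\ell\le11+5E$ and
$J\le23+10E$.

In both cases the run splits into phases, each lowering the reference gap from
$E$ to at most $E-\psi(E)$. By the principle with $H=1/\psi$, at most
$1+LR^2\Delta/(\chi\theta^2)$ phases start in $(1,\Delta]$, and at most
$1+LR^2/(\chi\theta^2\varepsilon)$ start in $(\varepsilon,1]$. For $M=0$ every
phase has length $2$. For $M=1$ the lengths are at most $34\Delta$ and $34$,
respectively. This proves (b).

(c) For $k\ge N(1)+M$ we have $E_k\le1$. If $E_k>0$, apply
Lemma~\ref{lem:drop} to iterations $k,\dots,k+M$ with $E=T=E_k$ and
$r^2=2E_k/\mu$. This gives the contraction. By \eqref{eq:accept},
$\|\delta^{k+1}\|^2\le2E_k/(\sigma\amin)$, so the steps decay geometrically.

Strong convexity plainly implies the growth condition. In the polyhedral case
we use the standard error bound argument (cf.\ \cite{bln}). Fix $\hf\in X$ and
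put $\tilde\rho(f)=\rho(f)-\rho(\hf)+\nabla F(\hf)^T(f-\hf)\ge0$. The gap at
$f$ is $e=B(f,\hf)+\tilde\rho(f)$. By \eqref{eq:sclow} and \eqref{eq:scup}, $X$
is the polyhedron $\{f:\|f-\hf\|_{\hf}=0,\ \tilde\rho(f)\le0\}$. Hoffman's
theorem \cite{hoffman} bounds the distance to a nonempty polyhedron by a
constant times the violation of its defining linear constraints. With
\eqref{eq:norm} it gives
$\dist(f,X)\le c(\|f-\hf\|_{\hf}+\tilde\rho(f))\le5c\sqrt e$ for $e\le1$.
\end{IEEEproof}

Under the hypotheses of Lemma~\ref{lem:data}, part (c) covers all three convex
penalties of \cite{spiral}: $\ell_1$, wavelet $\ell_1$ and anisotropic total
variation. It allows $m<n$, $\beta=0$ and nonunique minimizers.

\section{Worst-case examples}

Both examples below use the Poisson likelihood \eqref{eq:poisson}, the step
rule \eqref{eq:rayleigh} and exact subproblem solutions. In both, every trial
value is accepted at once.

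\subsection{A slow orbit for every memory}

\begin{theorem}
\label{thm:zigzag}
Let $\varepsilon\in(0,1]$, $\Delta\ge4$, $\beta\in[0,1/\Delta]$ and
$LR^2\ge256/(1-\sigma)^2$. Let $\amin\le L/3$ and $\amax\ge L\Delta^2$, and let
$M$ and $\eta$ be arbitrary. There is a Poisson problem with $m=1$, $n=2$ and a
finite polyhedral penalty, together with a start $(f^0,\delta^0)$, for which
\eqref{eq:constants} holds and
\[
N(\varepsilon)\ge\tfrac1{960}\,LR^2(\Delta+1/\varepsilon).
\]
\end{theorem}
\begin{IEEEproof}
Let $Q=LR^2$, and let $(K,c)$ be either $(1,2\varepsilon)$ or
$(\Delta/2,\Delta/2)$. Set
\[
V=K\sqrt Q/4,\qquad s=(c+K-1)/V,\qquad\xi=s/\sqrt{1+s^2}.
\]
In both cases $\xi\le s\le8/\sqrt Q\le(1-\sigma)/2$. Take $A=(\sqrt L,\,0)$ and
$y=1$, and use the coordinates $u=K(\sqrt Lf_1+\beta)$, $v=K\sqrt Lf_2$. This
similarity divides each $\alpha$ by $K^2L$ and otherwise leaves the algorithm
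unchanged. In these coordinates $F=u/K-\log(u/K)-\beta$. Define
\[
\tau\pen=[\ell]_++\Delta[u/K-2]_++\Delta[v/V-1]_+,\qquad
\ell=(1-1/K)u-sv+c.
\]
The unique minimizer of $\Phi$ is $(K,V)$, where the penalty vanishes, and
$L_\star=L$. Start at $(1+\xi,0)$ with $\delta^0=(2\xi,2(1-\xi)s)$. The initial
gap is $\xi-\log(1+\xi)+\log K+c\le\Delta$. Hence $S\subset[0,3K]\times[0,2V]$,
and in the original coordinates $\diam S\le(3+\sqrt Q/2)/\sqrt L\le R$.

We claim that, for $k\le c/(6s^2)$, the iterate satisfies $u\in\{1\pm\xi\}$ and
$0\le sv\le3s^2k$, and the trial value is $1/(2u)$. In the original coordinates
that value lies in $[L/3,L\Delta^2]$, so it is not clipped. Write $u'=2-u$, so
that $\xi^2=s^2uu'$. If $\rho$ is replaced by its affine minorant $\ell$, the
step is
\[
\delta=-2u\,(1-1/u,\,-s)=(u'-u,\,2us),\qquad
\|\delta\|^2=4\xi^2+4u^2s^2=8us^2.
\]
It increases $sv$ by at most $3s^2$. If $k+1\le c/(6s^2)$, the new point has
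$K\beta\le u'\le2K$ and $sv\le c/2$. There $\rho=\ell$, so the point also
solves the true subproblem. The next quotient \eqref{eq:rayleigh} is
$4\xi^2/(8us^2u'^2)=1/(2u')$, and the same calculation applies to $\delta^0$.

The objective decreases by $u-u'-\log(u/u')+2us^2$. Since
\[
0\le\log\frac{1+\xi}{1-\xi}-2\xi\le\tfrac23\xi s^2,
\]
this decrease is at least
$2(1-\xi)s^2\ge2\sigma s^2=\frac\sigma2\alpha\|\delta\|^2$ for both values of
$u$. So \eqref{eq:accept} holds, and the claim follows by induction.

For $k<c/(6s^2)$ the gap is at least $\ell>c/2\ge\varepsilon$. Thus
$N(\varepsilon)\ge c/(6s^2)$. This equals $Q/(192\varepsilon)$ for the first
choice of $(K,c)$, and is at least $Q\Delta/768$ for the second. The larger of
the two is at least $Q(\Delta+1/\varepsilon)/960$.
\end{IEEEproof}

For fixed $\sigma,\eta,M$ and parameters in this range, the worst-case
complexity is therefore $\Theta(LR^2(\Delta+1/\varepsilon))$ when $M=0$. The
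same holds for every $M$ when $\amin\ge R^{-2}$.

\subsection{Stagnation with memory two}

Lemma~\ref{lem:high} prevents high iterates from recurring indefinitely at
spacing one or two. At spacing three they can.

\begin{theorem}
\label{thm:memory}
There are absolute constants $\zeta>0$ and $L\ge1$ with the following property.
Let $M\ge2$, $\amin\le\zeta$, $\amax\ge2$ and $\beta\in[0,\frac12]$, and let
$\sigma$ and $\eta$ be arbitrary. There is a Poisson problem with $m=2$, $n=3$
and a polyhedral $\rho$ whose domain lies in $\RR^3_+$, together with a start
$(f^0,\delta^0)$, for which \eqref{eq:constants} holds with this $L$, $R=41$
and $\Delta=180$, and
\[
e_k>\tfrac12\qquad\text{for all }k\le\zeta/\amin.
\]
\end{theorem}
\begin{IEEEproof}
We prescribe the orbit, compute the subgradients it requires, and then build a
convex function that has them.

\emph{Coordinates.} Let $A=[\,I_2\ \ 0\,]$ and $y=(Y,Y)$, where $Y\ge800$ is an
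integer, and put $\omega=1/Y$. The domain of $\rho$ will be the rectangle
\[
f=\big(1-\beta+u/\sqrt{2Y},\ \ 1-\beta-u/\sqrt{2Y},\ \ v+20\big),\qquad
x=(u,v)\in[-20,20]^2.
\]
It lies in $\RR^3_+$ and has diameter below $41$. In these coordinates the
squared length of a step is $\delta^TP\delta$, with
$P=\mathrm{diag}(\omega,1)$. After dropping a constant,
\[
F(x)=\phi(u)=-\omega^{-1}\log(1-\omega u^2/2).
\]
This function is even in $u$ and extends analytically to $\omega=0$, where it
equals $u^2/2$. The quotient \eqref{eq:rayleigh} is
$q(x,\delta)=\phi''(u)\delta_u^2/\delta^TP\delta$. A step $\delta$ from $x$
solves the subproblem if and only if
$-\nabla F(x)-\alpha P\delta\in\partial\rho(x+\delta)$.

\emph{The orbit.} Let $x_0=(18,\frac{77}4)$, $x_1=(1,\frac94)$ and
$x_2=(1,\frac34)$. We want iterate number $3j+i$ to be $(-1)^js_jx_i$, where
$s_j=1-j\amin$ and $i\in\{0,1,2\}$. The step from $sx_1$ to $sx_2$ has
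$\delta_u=0$, so the next trial value is $\amin$. The step arriving at $sx_0$
is $D(s)=sx_0+(s+\amin)x_2$, and we take $\delta^0=D(1)$. The subgradients
required at $sx_0$, $sx_1$ and $sx_2$ are therefore
\begin{align*}
g_0(s)&=\nabla F((s+\amin)x_2)-\amin PD(s),\\
g_1(s)&=-\nabla F(sx_0)+s\,q(sx_0,D(s))\,P(x_0-x_1),\\
g_2(s)&=-\nabla F(sx_1)+s\,q(sx_1,x_1-x_0)\,P(x_1-x_2),
\end{align*}
and their negatives are required at $-sx_i$. These functions are smooth in
$(s,\omega,\amin)$ near the \emph{base point} $(1,0,0)$. When
$\omega=\amin=0$, the two quotients equal $(19/20)^2$ and $1$, and
$g_i(s)=s\bar g_i$ with
\[
\bar g_0=(1,0),\qquad\bar g_1=(-18,\,15.3425),\qquad\bar g_2=(-1,\,1.5).
\]

\emph{The penalty.} With $(c_0,c_1,c_2)=(2,13,0)$, define
\[
\rho_i(s)=\bar g_i^Tx_i-c_i+\int_1^sg_i(t)^Tx_i\,dt,\qquad
\ell_{i,s}(x)=\rho_i(s)+g_i(s)^T(x-sx_i).
\]
On the rectangle, let $\rho(x)$ be the maximum of $\ell_{i,s_j}(\pm x)$ over
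both signs, $i\in\{0,1,2\}$ and $0\le j\le\zeta/\amin$. At the base point
$\ell_{i,1}(x)=\bar g_i^Tx-c_i$, and direct calculation gives
\[
\big(|\bar g_i^Tx_{i'}|-c_i\big)_{i,i'}=
\begin{pmatrix}
16&-1&-1\\
15.656875&3.520625&-6.506875\\
10.875&2.375&0.125
\end{pmatrix},
\qquad(\bar g_i^Tx_i)_i=(18,\ 16.520625,\ 0.125).
\]
Each diagonal entry is the strict maximum of its column, and each
$\bar g_i^Tx_i$ is positive. Put $\Phi_i(s)=F(sx_i)+\rho_i(s)$. At the base
point we also have
\[
\rho_i''=\bar g_i^Tx_i,\quad
(\Phi_0,\Phi_1,\Phi_2)=(178,\ 4.020625,\ 0.625),\quad
\Phi_0'=342,\quad D^TPD=400,\quad\ell_{i,1}(0)=-c_i.
\]
The steps arriving at $x_1$ and $x_2$ have $\alpha\delta^TP\delta=260.8225$ and
$2.25$, respectively.

By continuity there is an absolute $\zeta\in(0,\frac12)$ such that the
following hold for all $s,s'\in[1-\zeta,1]$ and $\omega,\amin\in[0,\zeta]$.
\begin{enumerate}
\item $\rho_i''(s)>0$. Also $\ell_{i,s}(\pm s'x_{i'})<\rho_{i'}(s')$, unless
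$i=i'$ and the sign is $+$.
\item The two quotients in $g_1$ and $g_2$ lie in $[\frac12,2]$.
\item $\Phi_i(s)+\frac12\alpha\delta^TP\delta<\Phi_0(s)$ for the steps arriving
at $sx_i$, $i=1,2$.
\item $\Phi_0'(s)>300$ and $D(s)^TPD(s)<600$.
\item $\frac12<\Phi_{i'}(s')-\max_i\ell_{i,s}(0)<180$.
\end{enumerate}
Fix $Y=\max\{800,\lceil1/\zeta\rceil\}$ and $L=Y$.

\emph{Verification.} By property 1, $\rho_i$ is convex, so
$\ell_{i,s}(s'x_i)\le\rho_i(s')$, with equality at $s=s'$. With the rest of
property 1 this gives $\rho(\pm s_jx_i)=\rho_i(s_j)$ and
$\pm g_i(s_j)\in\partial\rho(\pm s_jx_i)$. By property 2 the two nonzero
quotients are not clipped. So each prescribed point solves the subproblem for
the trial value.

Because $M\ge2$, iterate $3j$ belongs to the reference window when iterates
$3j+1$, $3j+2$ and $3j+3$ are tested. The first two pass \eqref{eq:accept} by
property 3. The third passes by property 4, since
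\[
\Phi_0(s_j)-\Phi_0(s_{j+1})\ge300\,\amin
\ge\tfrac\sigma2\amin D(s_{j+1})^TPD(s_{j+1}).
\]
Hence SPIRAL follows the orbit for all $j\le\zeta/\amin$.

Finally, $\Phi$ is even and convex in $x$, and $\phi$ is strictly convex. So
$x=0$ is a minimizer and every minimizer has $u=0$, which gives $L_\star=Y$. By
property 5, every point of the orbit has gap between $\frac12$ and $180$.
\end{IEEEproof}

These problems satisfy every hypothesis of Theorem~\ref{thm:main}(b) except the
one on $M$. For these $L,R,\Delta$ and $\varepsilon=\frac12$, the worst-case
number of iterations therefore stays bounded as $\amin\to0$ if and only if
$M\le1$. For $M\ge2$ its order is exactly $1/\amin$, by
Theorem~\ref{thm:main}(a).

\section{Conclusion}

The singularity of the Poisson likelihood costs SPIRAL only an additive term
that is polynomial in the initial gap, and no offset is needed. A positive
safeguard is needed for a uniform rate precisely when the memory is at least
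two. That range includes the value $M=10$ used in \cite{spiral}, and there any
$\amin$ between $R^{-2}$ and $L$ restores the order
$LR^2(\Delta+1/\varepsilon)$.

As in \cite{spiral}, we have counted outer iterations and assumed a convex
penalty. The slow orbits start from specially chosen points and directions, and
say nothing about typical runs. We have not determined the best dependence on
$\sigma$, $\eta$ and $M$, or whether $\Delta^2$ can be replaced by $\Delta$
when $M=1$.

\begin{thebibliography}{99}
\bibitem{spiral} Z. T. Harmany, R. F. Marcia, and R. M. Willett, ``This is
SPIRAL-TAP: Sparse Poisson intensity reconstruction algorithms---theory and
practice,'' \emph{IEEE Trans. Image Process.}, vol. 21, 2012; arXiv:1005.4274.
\bibitem{sparsa} S. J. Wright, R. D. Nowak, and M. A. T. Figueiredo, ``Sparse
reconstruction by separable approximation,'' \emph{IEEE Trans. Signal
Process.}, vol. 57, 2009.
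\bibitem{bb} J. Barzilai and J. M. Borwein, ``Two-point step size gradient
methods,'' \emph{IMA J. Numer. Anal.}, vol. 8, 1988.
\bibitem{gll} L. Grippo, F. Lampariello, and S. Lucidi, ``A nonmonotone line
search technique for Newton's method,'' \emph{SIAM J. Numer. Anal.}, vol. 23,
1986.
\bibitem{hpz} W. W. Hager, D. T. Phan, and H. Zhang, ``Gradient-based methods
for sparse recovery,'' \emph{SIAM J. Imaging Sci.}, vol. 4, 2011;
arXiv:0912.1660.
\bibitem{km} C. Kanzow and P. Mehlitz, ``Convergence properties of monotone and
nonmonotone proximal gradient methods revisited,'' \emph{J. Optim. Theory
Appl.}, vol. 195, 2022.
\bibitem{qtpq} Y. Qian, T. Tao, S. Pan, and H. Qi, ``GLL-type nonmonotone
descent methods revisited under Kurdyka--{\L}ojasiewicz property,''
arXiv:2504.11385.
\bibitem{grippo27} ``Convergence theory of Grippo-type nonmonotone proximal
gradient methods under local Lipschitz continuity and the
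Kurdyka--{\L}ojasiewicz property,'' arXiv:2612.50481.
\bibitem{bln} J. Y. Bello-Cruz, G. Li, and T. T. A. Nghia, ``On the Q-linear
convergence of forward-backward splitting method and uniqueness of optimal
solution to Lasso,'' arXiv:1806.06333.
\bibitem{tkc} Q. Tran-Dinh, A. Kyrillidis, and V. Cevher, ``Composite
self-concordant minimization,'' \emph{J. Mach. Learn. Res.}, vol. 16, 2015.
\bibitem{tyurin} A. Tyurin, ``Toward a unified theory of gradient descent under
generalized smoothness,'' in \emph{Proc. ICML}, 2025; arXiv:2412.11773.
\bibitem{trap} ``It's a TRAP! Transferable-reserve adaptive proximal gradient
beyond $1.8/L$ without line search,'' arXiv:2612.15822.
\bibitem{bbt} H. H. Bauschke, J. Bolte, and M. Teboulle, ``A descent lemma
beyond Lipschitz gradient continuity: First-order methods revisited and
applications,'' \emph{Math. Oper. Res.}, vol. 42, 2017.
\bibitem{lisun} D. Li and R. Sun, ``On a faster $R$-linear convergence rate of
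the Barzilai--Borwein method,'' arXiv:2101.00205.
\bibitem{yy} S. Yang and Y.-X. Yuan, ``The sharp worst-case asymptotic rate of
the Barzilai--Borwein method in $\RR^d$ and Hilbert spaces,'' arXiv:2608.07839.
\bibitem{df} Y.-H. Dai and R. Fletcher, ``Projected Barzilai--Borwein methods
for large-scale box-constrained quadratic programming,'' \emph{Numer. Math.},
vol. 100, 2005.
\bibitem{ss} M. V. Solodov and B. F. Svaiter, ``A hybrid approximate
extragradient--proximal point algorithm using the enlargement of a maximal
monotone operator,'' \emph{Set-Valued Anal.}, vol. 7, 1999.
\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex
Optimization}. Kluwer, 2004.
\bibitem{nn} Y. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial
Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{hoffman} A. J. Hoffman, ``On approximate solutions of systems of
linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol. 49, 1952.
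\end{thebibliography}

\end{document}
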